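# A Near-Linear Size Model with the Strength of the Directed Cut Formulation for Rooted Connected Subgraphs in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Rooted Maximum Node-Weight Connected Subgraph Problem* (RMWCS) one selects a node set of maximum weight in which every node can be reached from a given root, possibly subject to a budget. Exact methods for this problem and for Steiner tree problems rely on the LP bound of the directed cut formulation. That formulation has exponentially many constraints, and its multi-commodity flow equivalent has quadratic size even on the grids used in conservation planning.

We show that near-linear size suffices in the plane. For every digraph on $n$ nodes that is planar after deleting the root, we construct in polynomial time a linear system with $O(n\log^4 n)$ variables, constraints and nonzero coefficients. The system is valid for all rooted subtrees and implies all directed cut inequalities. It does not depend on weights, terminals or budget. Hence it gives models of this size for the planar RMWCS, its budgeted and unrooted variants, and the planar (prize-collecting) Steiner tree problem, with LP bounds at least as tight as those of the directed cut formulation.

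## 1. Introduction

We consider a digraph with a root $r$, node weights of arbitrary sign, and a set of terminals. The RMWCS asks for a subgraph of maximum weight that contains the terminals and a directed path from $r$ to each of its nodes. In the budgeted variant (B-RMWCS), nodes also have costs whose sum is limited. Several of the main applications concern maps: the nodes are land parcels in wildlife corridor design [5] and stands in forest planning [4]. These graphs are planar, and they are large.

Dilkina and Gomes [5] modeled the B-RMWCS as a Steiner arborescence problem in three ways. Their single-commodity flow model is small but weak. Their cut-set model, which is also the basis of the branch-and-cut algorithm of Ljubić et al. [12] for prize-collecting Steiner trees, is strong but exponentially large. Their multi-commodity flow model, which goes back to Wong [19], is equally strong and has size $\Theta(nm)$ on a graph with $n$ nodes and $m$ arcs. Álvarez-Miranda, Ljubić and Mutzel [1] sought a leaner model that retains the bound. Their node-separator model needs only the $n$ node variables, but again has exponentially many constraints. See Rehfeldt et al. [14] for a later comparison of node-based and arc-based models.

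This leaves the question of how small a model with the cut-set bound can be when variables and constraints both count. For general graphs little can be gained in the space of arc variables. If all nodes are forced into the solution, such a model describes the spanning tree polytope [7], for which a near-cubic lower bound on complete graphs has recently appeared [21].

For planar graphs, Williams [17] described the spanning tree polytope in linear size (see also the correction in [16]). His idea has led to linear-size models for land acquisition [18] and for connected partitions [20]. Aprile et al. [2] obtained size $O(n^{3/2})$ for spanning trees in all proper minor-closed classes. The tree descriptions underlying these models bound the number of edges inside a set $S$ by $|S|-1$. When nodes are optional, the cut-set model imposes the bound $y(S)-y_k$ for every $k\in S$, where $y$ is the vector of node variables. This is much stronger for fractional $y$. To our knowledge, no model of size $o(n^2)$ was known to imply these inequalities, even on square grids.

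**Our Contribution.** If $G-r$ is planar, we give a model of size $O(n\log^4 n)$ whose LP relaxation is at least as tight as the cut-set model, and therefore at least as tight as the node-separator model (Theorem 1). The size is optimal up to the polylogarithmic factor. The same bound holds if a fixed number of further nodes must be deleted to reach planarity.

The model splits the graph recursively into discs. For each disc it records how much flow can leave through each interval of the boundary. Two discs are joined by closing their common boundary one edge at a time, which takes a cubic number of triangle inequalities. The proof rests on two observations. First, for a tree, the slacks of these inequalities form a three-dimensional array that is locally a sum of very simple arrays. Second, non-negativity of such sums can be enforced by a nearly quadratic number of constraints, by repeatedly folding the array along its diagonal.

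The surrounding framework is borrowed from planar graph algorithms. We use decompositions along closed curves and their non-crossing partitions [6, 15], and cycle separators with a bounded number of holes [8, 10, 13]. The representation of planar flows by potentials is due to Hassin [9]. Treating both the inside and the outside of each piece resembles the all-sinks maximum flow algorithm of Łącki et al. [11]. That algorithm branches on the given capacities and does not provide a linear formulation.

**Outline of the Paper.** Section 2 recalls the known models, states the main theorem and defines the new model. Section 3 proves its strength and validity. Section 4 bounds its size and derives the consequences for related problems.

## 2. MIP Formulations for the RMWCS

**Definitions and Notation.** Let $G=(V\cup\{r\},A)$ be a simple digraph with $n=|V|\ge 2$ and no arc entering $r$. We are given weights $p\in\mathbb R^V$, terminals $R\subseteq V$, costs $c\in\mathbb R_+^V$ and a budget $B$. The RMWCS is the case $c=0$. An *arborescence* is a subtree of $G$ directed away from $r$. It need not be spanning and may consist of $r$ alone. Its incidence vector is $(y,z)\in\{0,1\}^V\times\{0,1\}^A$.

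Let $H$ be the undirected graph underlying $G-r$. For $S\subseteq V$, let $\delta^-(S)$ be the set of arcs of $G$ entering $S$, and let $\partial S$ be the set of edges of $H$ with exactly one end in $S$. For a vector $a$ and an index set $I$, put $a(I)=\sum_{i\in I}a_i$. For integers $u\le v$, put $(u,v]=\{u+1,\dots,v\}$. A condition in square brackets has value 1 if it holds and 0 otherwise. The *size* of a linear system is its total number of variables, constraints and nonzero coefficients.

### 2.1 The Cut-Set Model and the Node-Separator Model

The model of Dilkina and Gomes [5] uses the constraints

$$z(\delta^-(k))=y_k\le 1\quad\forall k\in V,\qquad z\ge 0, \tag{1}$$
$$z(\delta^-(S))\ge y_k\quad\forall S\subseteq V,\ k\in S, \tag{2}$$
$$y_k=1\quad\forall k\in R,\qquad c^Ty\le B, \tag{3}$$

and reads

$$(SA_r)\qquad \max\{p^Ty \mid (y,z)\text{ is binary and satisfies (1)–(3)}\}.$$

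The model $(CUT_r)$ of [1] drops $z$. It requires $y(N)\ge y_k$ for every set $N\subseteq V\setminus\{k\}$ that separates $k$ from $r$. These inequalities follow from (1) and (2). Indeed, let $S$ consist of $N$ and all nodes not reachable from $r$ in $G-N$. Every arc entering $S$ ends in $N$, so $y(N)\ge z(\delta^-(S))\ge y_k$.

Our main result replaces (2) by a small system.

**Theorem 1.** *Let $G-r$ be planar. One can construct in polynomial time a linear system of size $O(n\log^4 n)$, in $(y,z)$ and auxiliary continuous variables, such that*

*(i) the incidence vector of every arborescence extends to a solution, and*

*(ii) every solution, integral or not, satisfies (1) and (2).*

### 2.2 Disc Decompositions

Consider a connected loopless multigraph with at least two nodes, embedded in the sphere. Take a tree whose leaves are the nodes of this graph and whose inner vertices have degree three. Each edge of the tree splits the nodes into two sets, called *sides*. Every singleton and the complement of every singleton is a side. Every side $X$ with $|X|\ge2$ is the union of the two sides $X_1,X_2$ that branch off at the adjacent inner vertex. We call them the *children* of $X$. A side is a child of at most two sides.

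Such a tree is a *disc decomposition* if the following conditions hold.

* **(D1)** For each pair of complementary sides there is a simple closed curve that separates them, crosses each edge between them once, and does not otherwise meet the graph. The edges in $\partial X$ are the *ports* of the side $X$. They are ordered cyclically, clockwise around the disc containing $X$.
* **(D2)** If $X$ has children $X_1,X_2$, there are possibly empty edge sequences $E,O_1,O_2$ such that the cyclic orders of $\partial X_1$, $\partial X_2$ and $\partial X$ are $EO_1$, $O_2\overleftarrow E$ and $O_1O_2$. Here $\overleftarrow E$ is the reverse of $E$. We call $E$ the *seam*.

Complementary sides have opposite orders. So if (D2) holds for one of the three unions at an inner vertex, it holds for all three. The *cost* of the decomposition is $\sum_X|\partial X|^2$, summed over all sides.

Until Section 4 we assume that $H$ is a connected plane graph of maximum degree at most three with a given disc decomposition. We also assume that $A$ consists of both orientations of every edge of $H$ and all arcs $(r,k)$, $k\in V$. Section 4.2 reduces the general case to this one.

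### 2.3 A Model Based on Boundary Profiles

An *interval* of a side $X$ is a non-empty set of cyclically consecutive ports, possibly all of $\partial X$. A *profile* on $X$ is a real vector $D$ indexed by the intervals. We put $D(\emptyset)=0$, $\lambda(D)=D(\partial X)$, and

$$\mathcal B(D)=\{f\in\mathbb R^{\partial X}\mid f(\partial X)=\lambda(D),\ f(I)\le D(I)\text{ for all intervals }I\}.$$

The model has a profile $D_X$ of variables for every side $X$. The constraints will ensure that each $f\in\mathcal B(D_X)$ is a vector of net outflows that $X$ can supply under the capacities $z$.

**Supply and Demand.** Let $z^k\in\mathbb R^{\partial\{k\}}$ list the $z$-values of the arcs that enter $k$ from $V$. For all $k\in V$ we require

$$\lambda(D_{\{k\}})\le z_{rk}, \tag{4}$$
$$z^k\in\mathcal B(D_{V\setminus\{k\}}). \tag{5}$$

**Joining Two Sides.** All remaining variables and constraints are introduced separately for each side $X$ with children $X_1,X_2$. For $i=1,2$, take a new profile $D_i$ on $X_i$ and a vector $\eta_i\ge0$ on $\partial X_i$, which allows unused supply to be discarded. For a seam edge $e$, let $z^i_e$ be the variable of the arc that leaves $X_i$ along $e$. We require

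$$D_i(I)+\eta_i(I)\le D_{X_i}(I)\quad\text{for all intervals }I,\text{ with equality for }I=\partial X_i, \tag{6}$$
$$D_i(\{e\})\le z_e^i\quad\forall e\in E. \tag{7}$$

Number the *positions* of the sequence $EO_1O_2\overleftarrow E$ from $1$ to $\nu$. Let $s=|E|$ and $\nu_1=|\partial X_1|$. The $j$-th seam edge occupies positions $j$ and $\nu+1-j$. The ports of $X_1$, $X_2$ and $X$ occupy $(0,\nu_1]$, $(\nu_1,\nu]$ and $(s,\nu-s]$, respectively.

Let $D$ be a profile on a side that occupies $(\alpha,\beta]$. For $\alpha\le u<v\le\beta$ define

$$\widehat D(u,v)=D((u,v]),\qquad \widehat D(v,u)=D\big((\alpha,\beta]\setminus(u,v]\big)-\lambda(D).$$

If $f_u=\pi_u-\pi_{u-1}$ for all $u\in(\alpha,\beta]$, then

$$f\in\mathcal B(D)\iff \pi_v-\pi_u\le\widehat D(u,v)\ \text{ for all distinct }u,v\in\{\alpha,\dots,\beta\}. \tag{8}$$

Indeed, the pairs $(\alpha,\beta)$ and $(\beta,\alpha)$ fix the total of $f$, and every interval is a set $(u,v]$ or the complement of one.

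We introduce variables $d(u,v)$ for distinct $u,v\in\{0,\dots,\nu\}$ and put $d(u,u)=0$. With $\lambda=\lambda(D_X)$, consider the constraints

$$d(u,v)\le\widehat D_i(u,v)\quad\text{wherever }\widehat D_i\text{ is defined},\ i=1,2, \tag{9}$$
$$d(u,v)=\widehat D_X(u,v)\quad\text{wherever }\widehat D_X\text{ is defined}, \tag{10}$$
$$d(u,\nu-j)=d(u,j)+\lambda,\quad d(\nu-j,u)=d(j,u)-\lambda\qquad \forall\, 0\le j<s,\ j\le u\le\nu-j, \tag{11}$$
$$d(u,v)\le d(u,j)+d(j,v)\qquad\forall\, 0\le j<s,\ \ u,v\in(j,\nu-j-1]. \tag{12}$$

The triangle inequalities (12) are the only family with more than $O(\nu^2)$ members. We keep those with $u=v$. The others say that the two functions

$$F^+(j,u,w)=d(u,j)+d(j,\nu-w)-d(u,\nu-w),$$
$$F^-(j,u,w)=d(\nu-w,j)+d(j,u)-d(\nu-w,u)$$

are non-negative on

$$\Omega=\{(j,u,w)\in\mathbb Z^3\mid 0\le j<s,\ j<u,\ j<w,\ u+w<\nu\}.$$

We now replace them by a smaller system that implies them.

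### 2.4 Folding the Triangle Inequalities

An *array* is a function of $x\in\mathbb Z^3$ given in the form

$$F(x)=F_{12}(x_1,x_2)+F_{23}(x_2,x_3)+F_{31}(x_3,x_1).$$

Both $F^+$ and $F^-$ are arrays. A *dyadic interval* of length $b$, a power of two, is a set $\{tb,\dots,tb+b-1\}$ with $t\in\mathbb Z$. A *cube* is a product of three dyadic intervals of the same length. A *region* is a finite subset of $\mathbb Z^3$ defined by at most ten linear inequalities. Its *tiles* are the maximal cubes contained in it. They partition the region.

For a cube $Q$, the expression "$F\succeq0$ on $Q$" stands for three new vectors of variables $\varphi_1,\varphi_2,\varphi_3$ and the constraints

$$F_{ab}(x_a,x_b)+\varphi_a(x_a)-\varphi_b(x_b)\ge0\qquad\forall ab\in\{12,23,31\},\ x\in Q. \tag{13}$$

Each constraint involves only two coordinates of $x$, so their number is quadratic in the side length. For a region, "$F\succeq 0$" stands for a separate system (13) on each tile.

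**The Folding System.** Let $Q$ be a cube, translated so that $Q=\{0,\dots,b-1\}^3$. For $\omega=1,2,4,\dots,b$, a *prism of width* $\omega$ is a set

$$\Pi=\{x\in\mathbb Z^3\mid x_1-x_3\in U,\ x_2-x_3\in U'\},$$

where $U,U'\subseteq\{-b,\dots,b-1\}$ are dyadic intervals of length $\omega$. Prisms are invariant under translation by $\mathbf 1=(1,1,1)$. The four prisms of width $b$ cover $Q$. Each prism of width $\omega\ge2$ splits into four *subprisms* of width $\omega/2$.

For each prism $\Pi$ of width $\omega$ we introduce an array $M^\Pi$ of variables on $\Pi$. We identify $M^\Pi_{ab}(t,t')$ with $M^\Pi_{ab}(t+2\omega,t'+2\omega)$, so $M^\Pi$ has only $O(\omega^2)$ variables. The system $\mathrm{Fold}(F,Q)$ is

$$F-M^\Pi\succeq0\ \text{ on }Q\cap\Pi\qquad\text{for }\Pi\text{ of width }b, \tag{14}$$
$$M^\Pi-M^{\Pi'}\succeq0\ \text{ on }\{x\in\Pi'\mid 0\le x_3<2\omega\}\qquad\text{for }\Pi\text{ of width }\omega\ge2\text{ and each subprism }\Pi', \tag{15}$$
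$$M^\Pi(x)\ge0\qquad\text{for }\Pi\text{ of width }1,\ x\in\Pi,\ x_3\in\{0,1\}. \tag{16}$$

Let $\mathcal Z$ be the system consisting of (1), (4)–(7), (9)–(11), the inequalities (12) with $u=v$, and $\mathrm{Fold}(F^+,Q)$ and $\mathrm{Fold}(F^-,Q)$ for every tile $Q$ of $\Omega$. The new model is

$$(ZIP_r)\qquad\max\{p^Ty\mid \mathcal Z\text{ and (3) hold},\ y\in\{0,1\}^n\}.$$

## 3. Polyhedral Results

In this section we analyze the folding system, prove that $\mathcal Z$ implies the cut inequalities, and show that it excludes no arborescence.

### 3.1 Properties of the Folding System

A function on a cube $Q$ is *flat* if it is non-negative and independent of at least one coordinate. The *double orthant* with apex $q\in Q$ is the function

$$[x_1<q_1][x_2<q_2][x_3<q_3]+[x_1\ge q_1][x_2\ge q_2][x_3\ge q_3].$$

**Lemma 1.** *For fixed values of $F$, system (13) is feasible if and only if $F$ is a sum of flat functions on $Q$.*

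*Proof.* The three left-hand sides of (13) add up to $F$, which proves necessity.

For sufficiency, it is enough to show that two representations of the same array differ by terms $\varphi_a-\varphi_b$. So let $N_{12}+N_{23}+N_{31}=0$ on $Q$. Fixing $x_3$ shows that $N_{12}=\varphi_1(x_1)-\varphi_2(x_2)$ for some $\varphi_1,\varphi_2$. Then $N_{31}+\varphi_1=\varphi_2-N_{23}$ depends on neither $x_2$ nor $x_1$. Call it $\varphi_3(x_3)$. This gives $N_{23}=\varphi_2-\varphi_3$ and $N_{31}=\varphi_3-\varphi_1$. $\square$

**Lemma 2.** *(a) If $\mathrm{Fold}(F,Q)$ is feasible, then $F\ge0$ on $Q$.*

*(b) If $F$ is a sum of flat functions and double orthants on $Q$, then $\mathrm{Fold}(F,Q)$ is feasible.*

*Proof.* (a) Both arrays in (15) are invariant under translation by $2\omega\mathbf 1$. Hence $M^\Pi\ge M^{\Pi'}$ on all of $\Pi'$. In the same way, (16) extends to the whole prism. If $\Pi_\omega$ is the prism of width $\omega$ containing $x\in Q$, then

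$$F(x)\ge M^{\Pi_b}(x)\ge M^{\Pi_{b/2}}(x)\ge\dots\ge M^{\Pi_1}(x)\ge0.$$

(b) The system is homogeneous, and by Lemma 1 its feasibility depends only on $F$ as a function. So we may treat each summand separately. For a flat function, set all $M^\Pi=0$.

Let $F$ be the double orthant with apex $q$. For a positive integer $L$, put $\xi_a=\lfloor(x_a-q_a)/L\rfloor$ and

$$\Psi_L(x)=1-\tfrac12\big(|\xi_1-\xi_2|+|\xi_2-\xi_3|+|\xi_3-\xi_1|\big)=1-\big(\max_a\xi_a-\min_a\xi_a\big).$$

For a prism of width $\omega$, set $M^\Pi=\Psi_{2\omega}$ if $q\in\Pi$, and $M^\Pi=0$ otherwise. These arrays have the required periodicity. We use three facts.

1. $F=\Psi_{2b}$ on $Q$, because there every $\xi_a$ is $-1$ or $0$.
2. $\Psi_{2\omega}-\Psi_\omega$ is a sum of flat functions. Indeed, $|\xi_a-\xi_b|$ counts the multiples of $L$ in the half-open interval between $x_a-q_a$ and $x_b-q_b$, and every multiple of $2\omega$ is a multiple of $\omega$.
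3. On the prism of width $\omega$ containing $q$, the three numbers $x_a-q_a$ differ pairwise by less than $2\omega$. Hence $\Psi_{2\omega}\ge0$ there.

Fact 3 gives (16). If $q\in\Pi$, then (14) follows from Fact 1. If $q\notin\Pi$, no tile of $Q\cap\Pi$ contains $q$. On such a tile one of the comparisons $x_a\ge q_a$ is constant, so $F$ is flat and (14) holds again.

Constraint (15) is trivial if $q\notin\Pi$, and it follows from Fact 2 if $q\in\Pi'$. Suppose that $q\in\Pi\setminus\Pi'$, and let $Q'\subseteq\Pi'$ be a tile. If none of $\xi_1,\xi_2,\xi_3$ (for $L=2\omega$) were constant on $Q'$, then $Q'$ would contain a point $x$ with every $x_a-q_a$ divisible by $2\omega$. By Fact 3 these three numbers would be equal. Then $x-q$ would be a multiple of $\mathbf 1$, giving $q\in\Pi'$, a contradiction. So some $\xi_a$ is constant on $Q'$, and $M^\Pi-M^{\Pi'}=\Psi_{2\omega}$ is flat there. $\square$

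### 3.2 Comparison with the Cut-Set Model

**Proposition 1.** *Every solution of $\mathcal Z$ satisfies the cut inequalities (2).*

*Proof.* By Lemma 2(a), all inequalities (12) hold. For $S\subseteq X$, let $z_X(S)$ be the total $z$-value of the arcs from $(X\setminus S)\cup\{r\}$ to $S$. Call $f\in\mathbb R^{\partial X}$ *admissible* for $X$ if

$$f(\partial S\cap\partial X)\le z_X(S)\qquad\forall S\subseteq X.$$

We show by induction on $|X|$ that every $f\in\mathcal B(D_X)$ is admissible. For singletons this is (4).

Let $X$ have children $X_1,X_2$, and let $f\in\mathcal B(D_X)$. Choose $\pi_s,\dots,\pi_{\nu-s}$ with consecutive differences $f$. Then $\pi_{\nu-s}=\pi_s+\lambda$, and by (8) and (10),

$$\pi_v-\pi_u\le d(u,v) \tag{17}$$

for all indices defined so far. We extend $\pi$ for $j=s-1,\dots,0$ while preserving (17). By (12) and (17),

$$\max_v\,\big(\pi_v-d(j,v)\big)\le\min_u\,\big(\pi_u+d(u,j)\big),$$

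where $u,v$ range over $(j,\nu-j-1]$. Choose $\pi_j$ between these two values and set $\pi_{\nu-j}=\pi_j+\lambda$. The choice of $\pi_j$ and equations (11) give (17) for all new pairs.

Let $f^1$ and $f^2$ be the vectors of consecutive differences of $\pi$ on $(0,\nu_1]$ and $(\nu_1,\nu]$. They agree with $f$ on $\partial X$. Since $\pi_{\nu-j}-\pi_j=\lambda$ for $0\le j\le s$, we have $f^1_e=-f^2_e$ on every seam edge. By (8) and (9), $f^i\in\mathcal B(D_i)$. By (6), $f^i+\eta_i\in\mathcal B(D_{X_i})$. This vector is admissible by induction, and so is $f^i$ because $\eta_i\ge0$.

For $S\subseteq X$, add the admissibility inequalities of $f^1$ for $S\cap X_1$ and of $f^2$ for $S\cap X_2$. A seam edge with both ends in $S$ contributes zero to the left-hand side. A seam edge whose only end in $S$ lies in $X_i$ contributes $f^i_e=-f^{3-i}_e\ge-z_e^{3-i}$, by (7). Here $z^{3-i}_e$ belongs to the arc that enters $S$ along $e$. Moving these terms to the right gives $f(\partial S\cap\partial X)\le z_X(S)$, which completes the induction.

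Finally, let $k\in S\subseteq V$. By (5), $z^k$ is admissible for $V\setminus\{k\}$. So the $z$-value of the arcs from $S\setminus\{k\}$ to $k$ is at most that of the arcs entering $S\setminus\{k\}$ from outside $S$. Adding to both sides the value of the arcs entering $k$ from outside $S$, and using (1), gives $y_k\le z(\delta^-(S))$. $\square$

### 3.3 Validity of the Model

The slacks $F^\pm$ of an arborescence will turn out to be sums of the functions

$$\Gamma_{\tau,a,a^*}(j,u,w)=[j<\tau]\,[\tau\le u<a]\,[\tau\le w<a^*]+[\tau\le j]\,[j<a\le u]\,[j<a^*\le w].$$

**Lemma 3.** *For all integers $\tau,a,a^*$, the function $\Gamma=\Gamma_{\tau,a,a^*}$ is flat or a double orthant on every cube $J\times U\times W\subseteq\Omega$.*

*Proof.* By the definition of $\Omega$, $\max J<\min U$ and $\max J<\min W$. If $\tau>\max J$, the second term vanishes and $\Gamma$ is independent of $j$.

Otherwise $\tau\le u$ and $\tau\le w$ throughout the cube. If $[a\le u]$ is constant on $U$, then $\Gamma$ is independent of $u$. If $[a^*\le w]$ is constant on $W$, then $\Gamma$ is independent of $w$. In the remaining case $a\in U$ and $a^*\in W$, so $j<a$ and $j<a^*$ throughout, and

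$$\Gamma=[j<\tau][u<a][w<a^*]+[j\ge\tau][u\ge a][w\ge a^*].$$

This is a double orthant if $\tau\in J$, and it is independent of $j$ otherwise. $\square$

**Proposition 2.** *The incidence vector of every arborescence $T$ extends to a solution of $\mathcal Z$.*

*Proof.* Constraints (1) clearly hold. We define the auxiliary variables and check the other constraints in four steps.

*Step 1: Profiles.* A *piece* of a side $X$ is a connected component $K$ of the subgraph of $T$ induced by $X$. The *ports of $K$* are the edges of $\partial X$ that carry an arc of $T$ with an end in $K$. Exactly one arc of $T$ enters $K$. If it comes from $r$, we call $K$ *rooted*. Otherwise it lies on a port, the *entry* of $K$. Put

$$D^K(I)=[I\text{ contains a port of }K]-[I\text{ contains an entry of }K],\qquad D_X=\sum_K D^K .$$

Then $D^K\ge0$. Moreover, $\lambda(D^K)=1$ if $K$ is rooted and has a port, and $\lambda(D^K)=0$ otherwise. This gives (4).

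For (5), suppose first that $k$ has a parent $k'\ne r$ in $T$. The piece of $V\setminus\{k\}$ containing $k'$ is then the only rooted piece with a port, and $z^k$ is the unit vector of that port. In all other cases $z^k=0$ and no rooted piece has a port. So (5) holds.

Now fix $X$ with children $X_1,X_2$. A piece of $X_i$ is *live* if the piece of $X$ containing it has a port. Let $D_i$ be the sum of $D^K$ over the live pieces of $X_i$. For each rooted piece of $X_i$ that has a port but is not live, set $\eta_i=1$ on one of its ports. Set $\eta_i=0$ elsewhere. Then (6) holds. So does (7), since $D_i(\{e\})\le D_{X_i}(\{e\})=z^i_e$.

*Step 2: Closing the seam.* For $j=0,\dots,s$, join the live pieces of $X_1$ and $X_2$ by the arcs of $T$ that lie on the first $j$ seam edges. For each resulting component, form the set of positions in $(j,\nu-j]$ that are ports of its pieces. These sets are the *blocks of stage $j$*. Blocks are non-empty: a component is either a whole piece of $X$ with a port, or it is incident with an arc of $T$ on a later seam edge. The blocks of stage $s$ are the non-empty port sets of the pieces of $X$.

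From stage $\tau-1$ to stage $\tau$ there are two possibilities. Either positions $\tau$ and $\nu+1-\tau$ lie in no block, and nothing changes. Or they lie in blocks $C$ and $C'$, respectively, which are distinct because $T$ has no cycle. These two blocks are then replaced by $(C\cup C')\setminus\{\tau,\nu+1-\tau\}$. We call this a *merge at $\tau$*.

Two blocks *cross* if there are positions $a_1<a_2<a_3<a_4$ with $a_1,a_3$ in one and $a_2,a_4$ in the other. We claim that blocks never cross. At stage 0 this follows from (D1), since the pieces of $X_i$ are disjoint connected subgraphs in a disc. At a merge, $C$ contains the first remaining position and $C'$ the last. Since there is no crossing so far, no element of $C\cup C'$ lies between two elements of a third block. Hence the merge creates no crossing. Because $C$ and $C'$ do not cross, we also have

$$\max C<\min C'. \tag{18}$$

*Step 3: The variables $d$.* For $j\le u\le v\le\nu-j$, define

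$$\rho_j(u,v)=\#\{\text{blocks of stage }j\text{ that meet }(u,v]\},$$
$$\rho_j(v,u)=-\#\{\text{blocks of stage }j\text{ contained in }(u,v]\}.$$

Both expressions are zero for $u=v$. Let $\varepsilon(u)$ be the number of entries of live pieces at positions up to $u$. For all $u,v\in\{0,\dots,\nu\}$, set

$$d(u,v)=\rho_t(u,v)+\varepsilon(u)-\varepsilon(v),\qquad t=\min\{u,v,\nu-u,\nu-v,s\}.$$

By Step 1, $\widehat D_i(u,v)=\rho_0(u,v)+\varepsilon(u)-\varepsilon(v)$ and $\widehat D_X(u,v)=\rho_s(u,v)+\varepsilon(u)-\varepsilon(v)$ wherever these are defined. For $u>v$ this uses that a block misses the complement of an interval exactly when it lies inside the interval. This proves (10).

A merge cannot increase the number of blocks that meet a fixed interval of remaining positions, and it destroys no block inside that interval. So $\rho_j(u,v)$ is non-increasing in $j$, and (9) follows.

Let $\kappa_j$ be the number of blocks of stage $j$. Each block either meets $(u,\nu-j]$ or lies inside $(j,u]$, and the same holds with the two intervals exchanged. Therefore

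$$d(u,\nu-j)-d(u,j)=d(j,u)-d(\nu-j,u)=\kappa_j-\big(\varepsilon(\nu-j)-\varepsilon(j)\big).$$

A merge reduces the number of blocks by one, and exactly one of the two deleted positions is an entry. So the right-hand side does not depend on $j$. For $j=s$ it equals $\lambda(D_X)$, which proves (11). Inequality (12) with $u=v$ holds because every block inside $(j,u]$ meets $(j,u]$.

*Step 4: The slacks.* Let $(j,u,w)\in\Omega$, $v=\nu-w$ and $t=\min\{u,w,s\}$. The terms $\varepsilon$ cancel in $F^\pm$, so

$$F^+=\big(\rho_j(u,j)+\rho_j(j,v)-\rho_j(u,v)\big)+\big(\rho_j(u,v)-\rho_t(u,v)\big).$$

The first bracket counts the blocks of stage $j$ that have elements on both sides of $(u,v]$ and none in it. The second counts the merges at $\tau\in(j,t]$ in which both blocks meet $(u,v]$.

Define a list $\mathcal L^+$ of triples $(\tau,a,a')$. It contains $(0,a,a')$ for every two consecutive elements $a<a'$ of a block of stage 0. It also contains $(\tau,\max C,\min C')$ for every merge at $\tau$. By (18), a merge concatenates two blocks and deletes the two outer ends. Hence the pairs of consecutive elements of blocks of stage $j$ correspond one-to-one to the triples with $\tau\le j<a$ and $a'\le\nu-j$. Again by (18), both blocks of a merge meet $(u,v]$ exactly when $u<a$ and $a'\le v$. Thus $F^+$ is the sum, over $\mathcal L^+$, of

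$$[\tau\le j]\,[j<a\le u]\,[v<a'\le\nu-j]+[j<\tau\le t]\,[u<a]\,[a'\le v]. \tag{19}$$

Similarly,

$$F^-=\big(\rho_j(v,j)+\rho_j(j,u)-\rho_j(v,u)\big)+\big(\rho_j(v,u)-\rho_t(v,u)\big).$$

The first bracket counts the blocks of stage $j$ with minimum at most $u$ and maximum greater than $v$. The second counts the merges at $\tau\in(j,t]$ whose new block lies inside $(u,v]$. Let $\mathcal L^-$ contain $(\tau,\min C,\max C)$ for every block $C$ that first appears at stage $\tau\ge0$. A block persists until its minimum or its maximum is deleted. So $F^-$ is the sum of (19) over $\mathcal L^-$.

Put $a^*=\nu+1-a'$. Since $\tau\le s$ always holds, $\tau\le t$ means $\tau\le u$ and $\tau\le w$. Hence (19) equals $\Gamma_{\tau,a,a^*}(j,u,w)$. By Lemma 3, $F^+$ and $F^-$ are sums of flat functions and double orthants on every tile of $\Omega$. By Lemma 2(b), all folding systems are feasible. $\square$

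## 4. Size of the Model

### 4.1 Finding a Cheap Decomposition

We use Miller's cycle separator theorem [13] in the following form. Given a simple plane triangulation with $m$ vertices and non-negative vertex weights, one can find in polynomial time a simple cycle with $O(\sqrt m)$ vertices such that each of its two open sides carries at most $2/3$ of the total weight.

Decompositions can be *glued*. Suppose that a simple closed curve avoids the nodes, has nodes on both sides, and meets each edge in at most one point, where it crosses. Contracting one or the other of its two discs to a node gives two plane graphs. Given disc decompositions of both, delete the leaves of the two contracted nodes and join their neighbors. All curves avoid the contracted nodes, so they lift to the original sphere with the same cyclic orders. The result is a disc decomposition of the original graph, and its cost is at most the sum of the two costs. Subdivisions of the two graphs lift to a subdivision of the original one.

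**Lemma 4.** *Every connected loopless plane multigraph with $h\ge2$ nodes and $m$ edges has a disc decomposition of cost $O(hm^2)$, which can be found in polynomial time.*

*Proof.* Any decomposition has $O(h)$ sides and hence satisfies the cost bound. We construct one by induction. The case $h=2$ is clear.

For adjacent nodes $k,k'$, consider the faces of the subgraph formed by all edges between them. Choose the pair and a face $\Phi$ so that $\Phi$ contains as many nodes as possible. Suppose that another face contains a node. By connectivity it contains a neighbor $k''$ of $k$ or $k'$, say of $k$. Then $\Phi$ and $k'$ lie in a single face for the pair $k,k''$, contradicting the choice.

So all other nodes lie in $\Phi$. A thin neighborhood of the complement of $\Phi$ is then a disc that satisfies (D1) for $X=\{k,k'\}$, and (D2) holds with children $\{k\}$ and $\{k'\}$. Contract this disc, apply induction, and attach two leaves to the leaf of the contracted node. $\square$

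**Proposition 3.** *Every connected plane graph with $n\ge2$ nodes and maximum degree at most three has a subdivision with a disc decomposition of cost $O(n\log n)$. Both can be found in polynomial time.*

*Proof.* We recurse on connected loopless plane multigraphs $H$ with a set of pairwise non-adjacent nodes called *holes*. All other nodes are *ordinary* and have degree at most three. Let $m$ be the number of edges, $\beta$ the number of edges at holes, and $h$ the number of holes. Initially there are no holes.

*One split.* The second barycentric subdivision of the embedding is a simple triangulation with $O(m)$ vertices, and it contains a subdivision of $H$. Apply Miller's theorem with unit weights on one of three sets: the midpoints of all edges, the midpoints of the edges at holes, or the holes. Let $C$ be the resulting cycle.

Call an edge *touched* if $C$ contains one of its interior points or one of its ordinary ends. There are $O(\sqrt m)$ touched edges. Turn every vertex of $C$ that lies in the interior of an edge into an ordinary node. Then subdivide once more every edge that runs inside $C$ and has an ordinary end on $C$. This adds $O(\sqrt m)$ nodes, all on touched edges. Since holes are non-adjacent, every edge inside $C$ now has an end strictly inside.

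Let $\Delta_1$ be the inside of $C$, shrunk slightly. Let $\Delta_2$ be the closed outside, enlarged slightly, with a small neighborhood of each hole on $C$ cut away. These can be chosen as disjoint discs whose boundaries each cross every edge at most once, near an end on $C$. Together they contain all nodes except the holes on $C$.

Let $H_i$ be obtained by contracting the complement of $\Delta_i$ to a new hole. Its holes are again non-adjacent. For $H_1$ this is ensured by the last subdivision. Let $H_0$ be obtained by contracting both discs. It has at most $h+2$ nodes and $\beta+O(\sqrt m)$ edges. A disc without nodes is ignored. If one disc contains all nodes, the subdivided graph itself is the only $H_i$, and $H_0$ is not needed. We decompose $H_0$ by Lemma 4, decompose $H_1$ and $H_2$ recursively, and glue.

An untouched edge appears only in the graph $H_i$ on its side of $C$. It is incident with a hole there only if it was in $H$. Consequently

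$$m_1+m_2\le m+O(\sqrt m),\qquad\beta_1+\beta_2\le\beta+O(\sqrt m),\qquad h_i\le h+1.$$

Depending on the weights chosen, we also have $m_i\le\frac23m+O(\sqrt m)$, or $\beta_i\le\frac23\beta+O(\sqrt m)$, or $h_i\le\frac23h+1$.

*Rounds.* A *round* consists of three successive levels of splits, one with each choice of weights. It produces at most eight graphs. For an absolute constant $\gamma$, their parameters satisfy

$$\sum_i m_i\le m+\gamma\sqrt m,\qquad m_i\le\tfrac23m+\gamma\sqrt m,$$
$$\sum_i\beta_i\le\beta+\gamma\sqrt m,\qquad \beta_i\le\tfrac23\beta+\gamma\sqrt m,\qquad h_i\le\tfrac23h+3.$$

We perform a round whenever $m$ exceeds a constant chosen so that $m_i\le\frac34m$. Smaller graphs are handled by Lemma 4 at cost $O(1)$ each. There are $O(\log n)$ generations of rounds, and $h\le9$ at the start of every round. Hence the graphs $H_0$ of one round cost $O(\beta^2+m)$ in total.

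Along any branch of the recursion $m$ decreases geometrically, so the product of the factors $1+\gamma/\sqrt m$ is bounded by a constant. The sum of $m$ over one generation is therefore $O(n)$. Furthermore,

$$\sum_i\beta_i^2\le\big(\tfrac23\beta+\gamma\sqrt m\big)\big(\beta+\gamma\sqrt m\big)\le\tfrac34\beta^2+O(m).$$

By induction, the sum of $\beta^2$ over one generation is also $O(n)$. The total cost is $O(n\log n)$. $\square$

### 4.2 Counting Variables and Constraints

**Lemma 5.** *The part of $\mathcal Z$ that joins the children of a side can be written with size $O(\nu^2\log^3(2\nu))$.*

*Proof.* Constraints (6), (7), (9)–(11) and the cases $u=v$ of (12) have size $O(\nu^2)$. Here we express $\eta_i(I)$ through variables for the prefix sums of $\eta_i$.

A region of diameter $O(L)$ has $O((L/\sigma)^2)$ tiles of side length $\sigma$. Indeed, the cube of side length $2\sigma$ containing such a tile is cut by one of the at most ten bounding planes. Each plane cuts $O((L/\sigma)^2)$ cubes of that side length that meet the region.

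System (13) has size $O(\sigma^2)$ on a tile of side length $\sigma$. So one condition "$\succeq0$" on such a region has size $O(L^2\log(2L))$. There are $O((b/\omega)^2)$ prisms of width $\omega$, and each contributes $O(1)$ conditions on regions of diameter $O(\omega)$. Summing over $\omega$, a folding system on a cube of side length $b$ has size $O(b^2\log^2(2b))$.

Finally, $\Omega$ has $O((\nu/b)^2)$ tiles of side length $b$. Summing over the $O(\log(2\nu))$ values of $b$ gives the claim. $\square$

*Proof of Theorem 1.* Embed $H$ and add edges to make it connected. Replace each node of degree greater than three by a path with one node per incident edge, following the order of the embedding. The resulting plane graph has $O(n)$ nodes. Apply Proposition 3 and let $H'$ be the subdivision obtained.

The nodes of $H'$ can be partitioned into trees $W_k$, $k\in V$, whose contraction gives back $H$ with the added edges. Choose a representative of $k$ in $W_k$. Let $G'$ consist of both orientations of all edges of $H'$ and an arc from $r$ to every node.

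Write down $\mathcal Z$ for $G'$ and (1) for $G$, and link the two as follows.

* Identify $y_k$ and $z_{rk}$ with the corresponding variables of the representative of $k$.
* Identify the variable of each arc $(k,k')$ of $G-r$ with that of the arc from $W_k$ to $W_{k'}$.
* Fix to zero every other arc of $G'$ that does not lie inside some $W_k$.

An arborescence of $G$ lifts to one of $G'$: for each of its nodes $k$, orient $W_k$ away from the node at which it is entered. So (i) follows from Proposition 2. For (ii), apply Proposition 1 to the set $\bigcup_{k'\in S}W_{k'}$ and the representative of $k$.

Each side is a child of at most two sides. So the sum of $\nu^2$ over all joins is $O(n\log n)$, as is the number of nodes of $H'$. Constraints (1), (4) and (5) have constant size per node of $H'$. By Lemma 5 the total size is $O(n\log^4n)$. Every step of the construction takes polynomial time. $\square$

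### 4.3 Consequences for the RMWCS and Related Problems

From now on $(ZIP_r)$ uses the system of Theorem 1. Let $v_{LP}(\cdot)$ denote the optimal value of an LP relaxation.

**Corollary 1.** *If $G-r$ is planar, then $(ZIP_r)$ is a correct model for the (B-)RMWCS with $n$ binary variables and size $O(n\log^4n)$. For all weights, terminals, costs and budgets,*

$$v_{LP}(ZIP_r)\le v_{LP}(SA_r)\le v_{LP}(CUT_r).$$

*Proof.* Every feasible node set is spanned by an arborescence, so it is feasible in the model by Theorem 1(i). Conversely, let $y$ be binary. By (2), each selected node is reached from $r$ along arcs of positive value. By (1), such arcs enter only selected nodes. The inequalities between the bounds follow from Theorem 1(ii) and Section 2.1. $\square$

Theorem 1 retains the arc variables and does not involve the objective, so arc costs and side constraints may be added freely. On planar graphs it therefore gives models of size $O(n\log^4 n)$, at least as strong as the directed cut formulation, for the Steiner tree, Steiner arborescence, prize-collecting Steiner tree and $K$-cardinality tree problems. Unrooted problems are included, because $r$ may be adjacent to every node: add an artificial root and require that at most one arc leaves it.

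A bounded number of exceptions to planarity can also be tolerated.

**Corollary 2.** *For every fixed $\ell$, Theorem 1 also holds if $G-r$ becomes planar after deleting a set $Z$ of at most $\ell$ nodes.*

*Proof.* For each $Z'\subseteq Z$ we build a system for the arborescences that meet $Z$ exactly in $Z'$. Impose (1). Fix $y=1$ on $Z'$, and fix to zero all arcs incident with $Z\setminus Z'$. For each node of $Z'$, require a unit flow from $r$ to that node under the capacities $z$. Add the system of Theorem 1 for the digraph obtained by deleting $Z\setminus Z'$ and merging $Z'$ into $r$. In that digraph, arcs entering the root are dropped and the variables of parallel arcs are summed.

This system is valid for the arborescences in question. It implies (2) through the flows if $S$ meets $Z'$, and through Theorem 1 applied to $S\setminus Z$ otherwise. The projections of these at most $2^\ell$ systems onto $(y,z)$ are polytopes. Balas' disjunctive formulation [3] describes the convex hull of their union in size linear in the sum of their sizes. $\square$

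**Conclusion.** On planar graphs, the bound of the cut-set model requires neither exponentially many constraints nor a flow for every node. The result concerns asymptotic size. We have not tested the model computationally, and its constants and logarithmic factors may outweigh the saving on current benchmark instances. We also do not claim that its relaxation equals that of $(SA_r)$, only that it is at least as tight. It remains open whether linear size is possible, and whether near-linear size can be achieved on graphs of bounded genus.
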